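# ON THE CONVERGENCE OF MULTIDIRECTIONAL SEARCH WITHOUT A GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torczon's theorem for the multidirectional search algorithm gives one stationary limit point and restricts the expansion and contraction factors to rational values. This paper analyzes the same algorithm with arbitrary real factors. If the objective is real analytic near a compact initial level set, then every limit point is stationary, and the gradient and the size of the simplex tend to zero at a polynomial rate along the entire sequence. Convergence is linear if a limit point has a positive definite Hessian. If the objective is only definable in an o-minimal structure, and possibly nonsmooth, the iterates approach the critical set along a set of iterations of density one. Two examples show that, for general infinitely differentiable functions, some limit points can be nonstationary with the usual factors, and all of them can be nonstationary with other rational factors.

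**Key words.** multidirectional search, pattern search, simple decrease, rate of convergence, real analytic functions, o-minimal structures

**AMS subject classifications.** 90C56, 65K05, 03C64

## 1. Introduction.

We study the multidirectional search algorithm of Torczon [15] for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f:\mathbb R^n\to\mathbb R .$$

The algorithm rotates, expands, or contracts a simplex about its best vertex, and it accepts any decrease in $f$, however small. Theorem 5.1 of [15] asserts that, for a continuously differentiable $f$ with a compact level set, a subsequence of the best vertices converges to a stationary point. Its proof places the iterates on a grid. That requires an arithmetic condition on the scaling factors, and it gives no control of the gradient at the remaining iterates.

For real analytic $f$ we remove the arithmetic condition, replace the subsequence by the entire sequence, and obtain a rate. The algorithm is not modified. We first show that the search cannot remain in a bounded region with steps of comparable size. From this we deduce that, over a bounded number of iterations, either the simplex shrinks by half or $f$ decreases by a multiple of a fixed power of the step length.

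Earlier work is discussed in §2, and the algorithm is stated in §3. The analytic case occupies §§4, 5, and 6. Nonsmooth functions are treated in §7. The examples in §8 show that our hypotheses on $f$ cannot be replaced by differentiability of any order.

## 2. Direct search methods.

The convergence theory of direct search, surveyed in [11], [12], divides according to how much decrease a step must produce.

For methods that accept simple decrease, the closest work is Torczon's theory of pattern search [16], which includes multidirectional search. There the scaling factors are integer powers of a single rational number, and the conclusion is $\liminf\|\nabla f(x_k)\|=0$. The full limit is obtained under further hypotheses, one of which is that the step lengths tend to zero. Audet and Dennis [4] weakened the smoothness assumptions, retaining the grid and the passage to a subsequence. Dolan, Lewis, and Torczon [8] proved local linear convergence of the subsequence of unsuccessful iterates when the step lengths eventually stop increasing. Audet [3] showed by examples that, for general pattern search, rationality cannot be dropped and nonstationary limit points can occur. Our examples follow his in purpose, but they must obey the rigid rules of multidirectional search.

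A second group of methods dispenses with the grid by demanding sufficient decrease. Tseng's simplicial method [17] is of this kind. So are the methods for which Vicente [18], Dodangeh and Vicente [7], and Cao, Hu, and Wang [6] proved complexity bounds. These results do not cover the acceptance test of [15].

Analyticity and o-minimality have been used to analyze descent methods by Absil, Mahony, and Andrews [1] and by Attouch, Bolte, and Svaiter [2], following Łojasiewicz [13]. In that work sufficient decrease is a hypothesis.

Our analysis proves two things that these theories assume or enforce: that the step lengths tend to zero, and that a form of sufficient decrease holds. We know of no earlier result of this kind for a method with simple decrease and unrestricted expansion. The passage from small steps to small gradients (Lemma 4.1, Proposition 5.5, and the second half of the proof of Theorem 7.1) adapts familiar arguments; see [11], [15], [16].

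## 3. Algorithm.

Fix real numbers $\mu>1$ and $\theta\in(0,1)$. Fix affinely independent points $u_0,\dots,u_n\in\mathbb R^n$, and let $D=\max\|u_i-u_j\|$. A *state* $(x,h,j)$, with $h\ne0$, represents the simplex with vertices $x+h(u_i-u_j)$, $0\le i\le n$, in which $x$ has the least function value. Any initial simplex can be written in this way.

**Iteration $k$.** Given $(x_k,h_k,j_k)$, write

$$F_k(\lambda)=\min_{i\ne j_k} f\big(x_k+\lambda h_k(u_i-u_{j_k})\big).$$

1. If $F_k(-1)\ge f(x_k)$, set $\lambda_k=\theta$ (*contraction*). Otherwise set $\lambda_k=-\mu$ if $F_k(-\mu)<F_k(-1)$ (*expansion*), and $\lambda_k=-1$ if not (*rotation*).
2. If $F_k(\lambda_k)<f(x_k)$, let $j_{k+1}$ be an index attaining $F_k(\lambda_k)$. Otherwise let $j_{k+1}=j_k$.
3. With $d_k=\lambda_k(u_{j_{k+1}}-u_{j_k})$, set $x_{k+1}=x_k+h_kd_k$ and $h_{k+1}=\lambda_kh_k$.

This is one pass through the inner loop of [15], and it costs $2n$ function values. Deleting repetitions from $\{x_k\}$ gives the sequence of best vertices of [15]. No stopping test is applied.

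Put $\Delta_k=|h_k|$. The $k$th simplex has diameter $D\Delta_k$, and

$$\|x_{k+1}-x_k\|\le D\Delta_{k+1}.\tag{1}$$

We assume throughout that $L=\{x:f(x)\le f(x_0)\}$ is compact. Call a point *regular* if $f$ is continuously differentiable near it and the gradient there is nonzero. The *critical set* $X_*$ consists of the points of $L$ that are not regular. For continuously differentiable $f$, these are the stationary points in $L$.

The pairs $(d_k,\lambda_k)$ that occur in the run form a finite alphabet $A$, and

$$d_k\ne0\ \Rightarrow\ f(x_{k+1})<f(x_k),\qquad d_k=0\ \Rightarrow\ \lambda_k=\theta.\tag{2}$$

An infinite word $w\in A^{\mathbb N}$, with letters $(d_l(w),\lambda_l(w))$, has *positions* $p_l$ and *scales* $\sigma_l$ defined by

$$p_0=0,\quad \sigma_0=1,\qquad p_{l+1}=p_l+\sigma_ld_l(w),\quad \sigma_{l+1}=\lambda_l(w)\sigma_l .$$

We say that $w$ is *matched at $k$ to length $N$* if its first $N$ letters are those of iterations $k,\dots,k+N-1$. In that case

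$$x_{k+l}=x_k+h_kp_l,\qquad h_{k+l}=h_k\sigma_l\qquad(0\le l\le N).\tag{3}$$

Let $W$ be the set of words that, for every $N$, are matched at some $k$ to length $N$. This set is compact in the product topology, is mapped into itself by the shift, and contains every tail of the word produced by the run.

A word of $W$ with bounded positions has bounded scales. Indeed, at a letter with $d_l(w)\ne0$ the bound on the positions bounds $|\sigma_l|$ and hence $|\sigma_{l+1}|$, and at any other letter $|\sigma_l|$ decreases. In particular there is an $H$ with $\Delta_k\le H$ for all $k$.

## 4. Key lemmas.

The first lemma says that the simplex expands wherever $f$ is nearly linear at its scale. By affine independence there is a $\gamma>0$ such that $\max_i|g^T(u_i-u_j)|\ge\gamma\|g\|$ for all $g$ and $j$. Set $\eta=\frac{\gamma}{3}\min\{1,\mu-1\}$.

LEMMA 4.1. *Suppose that $g\neq0$ and that*

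$$|f(x_k+v)-f(x_k)-g^Tv|\le\eta\|g\|\Delta_k\quad\text{whenever }\|v\|\le\mu D\Delta_k .$$

*Then iteration $k$ is an expansion, and $f(x_{k+1})\le f(x_k)-\eta\|g\|\Delta_k$.*

*Proof.* Let $\tau=\|g\|\Delta_k$ and $e_i=h_k(u_i-u_{j_k})$. Since $x_k$ is a best vertex, $g^Te_i\ge-\eta\tau>-\gamma\tau$ for all $i$. Hence $b=\max_ig^Te_i\ge\gamma\tau$. The numbers $F_k(-1)$ and $F_k(-\mu)$ lie within $\eta\tau$ of $f(x_k)-b$ and $f(x_k)-\mu b$, respectively. By the choice of $\eta$, we get $F_k(-\mu)<F_k(-1)\le f(x_k)-\eta\tau$. □

The next two lemmas take the place of the grid. An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^m$, called *definable*. It contains the semialgebraic sets, it is closed under Boolean operations, products, and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. We call $f$ *tame* if the graph of $f|_L$ is definable in some such structure.

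There is an o-minimal structure containing the exponential function and the restriction to any compact box of any function analytic near that box [10]. Thus functions built by finitely many algebraic operations, exponentials, logarithms, and maxima are tame. A function analytic near $L$ is also tame, since $L$ can be covered by finitely many such boxes.

We use the following facts. The first three are in [9, Chaps. 3 and 4].

* **(O1)** A definable set is a finite union of cells. A cell of dimension $d$ is definably homeomorphic to an open subset of $\mathbb R^d$. Definable bijections preserve dimension.
* **(O2)** The boundary of a definable subset of $\mathbb R^m$ is definable and has dimension less than $m$.
* **(O3)** If $B\subset\mathbb R^d\times\mathbb R^d$ is definable and $\dim B<2d$, then the set of $y$ whose fiber $B_y$ has dimension $d$ is definable and has dimension less than $d$.
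* **(O4)** If $E\subset\mathbb R^m\times\mathbb R^r$ is definable, $\{t_N\}$ is a sequence in $\mathbb R^m$, and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{z:\{N:(t_N,z)\in E\}\in\mathcal U\}$ is definable.

Fact (O4) is the theorem of Marker and Steinhorn [14] that every type over an o-minimal structure on $\mathbb R$ is definable, applied to the type determined by $\{t_N\}$ and $\mathcal U$.

LEMMA 4.2. *Let $y_0,y_1,\dots$ be distinct points of $\mathbb R^n$. Suppose there is a definable set $R$ such that $(y_i,y_j)\in R$ if and only if $i<j$. Then $Y=\{y_0,y_1,\dots\}$ has an isolated point.*

*Proof.* Call a set *crowded* if it is nonempty and has no isolated point, and suppose that $Y$ is crowded. Let $d$ be the least dimension of a definable set that contains a crowded subset of $Y$. Then $d\ge1$.

If a crowded set is covered by finitely many of its subsets, one of them is dense in a nonempty relatively open part of it, and so contains a crowded set. By (O1), some cell $C$ of dimension $d$ therefore contains a crowded set $Y'\subset Y$. Identify $C$ with an open subset of $\mathbb R^d$.

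Let $B$ be the boundary of $R\cap(C\times C)$ in $\mathbb R^{2d}$. By (O2), (O3), and the minimality of $d$, there is a $y\in Y'$ with $\dim B_y<d$. By minimality again, there is a $y'\in Y'\setminus B_y$. Hence $(y,y')$ has a neighborhood $O\times O'$ in $C\times C$ that is either contained in $R$ or disjoint from $R$.

Each of $O$ and $O'$ contains infinitely many points of $Y'$. Thus $O\times O'$ contains pairs $(y_i,y_j)$ with $i<j$ and pairs with $i>j$, a contradiction. □

The *density* of a set $J\subset\mathbb N$ is $\lim_{N\to\infty}|J\cap[0,N)|/N$, when the limit exists.

LEMMA 4.3. *Suppose that $f$ is tame and that $w\in W$ has bounded positions. Then, for each $\delta>0$, the set $\{l:|\sigma_l|\ge\delta\}$ has density zero.*

*Proof.* Define a continuous map of $\mathbb R^n\times\mathbb R\times W$ into itself by

$$T(x,h,v)=\big(x+h\,d_0(v),\ \lambda_0(v)h,\ \operatorname{shift}(v)\big).$$

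The first two components of $T^l(0,1,w)$ are $p_l$ and $\sigma_l$, so this orbit has compact closure.

Suppose the conclusion fails. Consider the uniform averages of the point masses at the first $N$ points of the orbit. Along a subsequence they give mass at least some $\epsilon>0$ to the closed set $\{|h|\ge\delta\}$. A weak limit point of that subsequence is a $T$-invariant probability measure giving this set mass at least $\epsilon$. By the Poincaré recurrence theorem, there are a point $(x,h,w')$ with $h\ne0$ and integers $m_r\to\infty$ such that $T^{m_r}(x,h,w')\to(x,h,w')$. Applying $T^l$, we find that the positions and scales of $w'$ satisfy

$$\sigma'_{m_r}\to1,\qquad p'_{m_r+l}\to p'_l\quad\text{for every }l.\tag{4}$$

By (2) and the first limit, $w'$ has infinitely many letters with nonzero displacement. Let $y_0,y_1,\dots$ be its positions with consecutive repetitions deleted. Since $w'\in W$, relations (2) and (3) give, for every $N$, a pair $(a_N,s_N)$ such that $a_N+s_Ny_i\in L$ for $i\le N$ and

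$$f(a_N+s_Ny_0)>f(a_N+s_Ny_1)>\dots>f(a_N+s_Ny_N).\tag{5}$$

In particular the $y_i$ are distinct, and each occurs only finitely often among the $p'_l$. By (4), the set $\{y_i\}$ has no isolated point.

Apply (O4), with $t_N=(a_N,s_N)$ and a nonprincipal ultrafilter, to

$$E=\{(a,s,y,y'):\ a+sy\in L,\ a+sy'\in L,\ f(a+sy)>f(a+sy')\}.$$

By (5), the resulting definable set contains $(y_i,y_j)$ exactly when $i<j$. This contradicts Lemma 4.2. □

## 5. The analytic case.

We can now state the main result. Write $f_*=\lim_k f(x_k)$.

THEOREM 5.1. *Let $L$ be compact, and let $f$ be real analytic on an open set containing $L$. Let $\mu>1$ and $\theta\in(0,1)$ be any real numbers. Then, for every run of the algorithm, there are constants $C,\beta>0$ such that*

$$\Delta_k+\|\nabla f(x_k)\|+\big(f(x_k)-f_*\big)\le Ck^{-\beta}\qquad\text{for all }k\ge1.$$

*Every limit point of $\{x_k\}$ is stationary, and the set of limit points is connected.*

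COROLLARY 5.2. *Under the same hypotheses, let $x_*$ be a limit point of $\{x_k\}$. If $x_*$ is an isolated stationary point, then $x_k\to x_*$. If $\nabla^2f(x_*)$ is positive definite, then there are $C>0$ and $\rho\in(0,1)$ such that*

$$\|x_k-x_*\|+\Delta_k\le C\rho^k\qquad\text{for all }k.$$

The proofs are given in §6. In the rest of this section we assume the hypotheses of Theorem 5.1, so that $f$ is tame.

### 5.1. Step length control.

A set is *semianalytic* if, near each point of the ambient space, it is a finite Boolean combination of sets given by analytic equations and inequalities. The set $L$ is semianalytic. We need four classical results; see [5], [13].

* **(A1)** The ring of germs of real analytic functions at a point is Noetherian.
* **(A2)** If $z$ lies in the closure of a semianalytic set $S\subset\mathbb R^m$, there is an analytic curve $\zeta:(-1,1)\to\mathbb R^m$ with $\zeta(0)=z$ and $\zeta(t)\in S$ for $0<t<1$.
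* **(A3)** If $G_1,G_2$ are analytic near a compact semianalytic set $K$, and $G_2$ vanishes at each zero of $G_1$ in $K$, then $|G_1|\ge c|G_2|^q$ on $K$ for some $c,q>0$.
* **(A4)** If $f$ is analytic near $a$, then $|f(x)-f(a)|\le C\|\nabla f(x)\|$ near $a$, for some $C$. (This is a weak form of the Łojasiewicz gradient inequality.)

We first show that $f$ cannot be nearly constant on a scaled copy of a long piece of an unbounded sequence.

PROPOSITION 5.3. *Let $p_0=0,p_1,p_2,\dots$ be an unbounded sequence in $\mathbb R^n$, and define*

$$K_N=\{(a,s):\ |s|\le H,\ a+sp_l\in L\text{ for }0\le l\le N\}.$$

*There are an integer $N\ge1$ and constants $c,q>0$ such that*

$$\max_{l\le N}|f(a+sp_l)-f(a)|\ge c|s|^q\qquad\text{for all }(a,s)\in K_N.$$

*Proof.* Let $g_l(a,s)=f(a+sp_l)-f(a)$. The set $K_N$ is compact and semianalytic, and $g_0,\dots,g_N$ are analytic near it. Let $Z_N$ be the set of their common zeros in $K_N$ at which $s\ne0$. The sets $Z_N$ are semianalytic and decrease with $N$. It suffices to prove that some $Z_N$ is empty, because (A3) then applies to $G_1=\sum_{l\le N}g_l^2$ and $G_2=s$.

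Suppose instead that $(a_N,s_N)\in Z_N$ for every $N$. Since $|s_N|\max_{l\le N}\|p_l\|\le\operatorname{diam}L$, we have $s_N\to0$. A subsequence of $(a_N,s_N)$ thus converges to a point $(\bar a,0)$ with $\bar a\in L$.

Every $g_l$ is analytic near $(\bar a,0)$. By (A1) there is an $m$ such that all their germs belong to the ideal generated by $g_0,\dots,g_m$. The point $(\bar a,0)$ is in the closure of $Z_m$. By (A2) there is an analytic curve $(a(t),s(t))$ that starts at $(\bar a,0)$ and lies in $Z_m$ for $0<t<1$.

Fix any $l$, and put $z(t)=a(t)+s(t)p_l$. The choice of $m$ gives

$$f(z(t))=f(a(t))\tag{6}$$

for all small $t\ge0$. Let $t_1\le1$ be the largest number such that (6) holds on $[0,t_1)$. On this interval $a(t)\in L$, so (6) gives $z(t)\in L$. If $t_1<1$, then $z(t_1)$ and $a(t_1)$ lie in the closed set $L$. Both sides of (6) are then analytic near $t_1$, and the identity extends beyond $t_1$. Hence $t_1=1$.

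It follows that $a(\tfrac12)+s(\tfrac12)p_l\in L$ for every $l$. Since $s(\tfrac12)\ne0$ and $\{p_l\}$ is unbounded, this contradicts the compactness of $L$. □

Together with Lemma 4.3, this yields a sufficient decrease property, although the algorithm never tests for one.

PROPOSITION 5.4. *There are an integer $N$ and constants $c>0$, $q\ge2$ such that, for every $k$, some $l\in\{1,\dots,N\}$ satisfies*

$$\Delta_{k+l}\le\tfrac12\Delta_k\qquad\text{or}\qquad f(x_{k+l})\le f(x_k)-c\Delta_k^q.\tag{7}$$

*Proof.* Let $w\in W$. There are two cases.

*Case 1. Some scale of $w$ satisfies $|\sigma_l|\le\frac12$.* Put $N_w=l$. By (3), the first alternative in (7) holds whenever $w$ is matched at $k$ to length $N_w$.

*Case 2. All scales of $w$ satisfy $|\sigma_l|>\frac12$.* By Lemma 4.3, the positions of $w$ are unbounded. Let $N_w,c_w,q_w$ be given by Proposition 5.3. If $w$ is matched at $k$ to length $N_w$, then $(x_k,h_k)\in K_{N_w}$ by (3). As the function values are nonincreasing,

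$$f(x_k)-f(x_{k+N_w})\ge c_w\Delta_k^{q_w}.$$

The words that share the first $N_w$ letters of $w$ form a neighborhood of $w$. Finitely many of these neighborhoods cover $W$, and hence cover every tail of the run. Let $N$ be the largest of the corresponding $N_w$, and let $q\ge2$ be at least each corresponding $q_w$. Since $\Delta_k\le H$, a single constant $c$ then serves for all of them. □

### 5.2. Technical results.

It remains to bound the gradient by the step length at every iteration, including the successful ones.

PROPOSITION 5.5. *There is a constant $C$ such that $\|\nabla f(x_k)\|\le C\Delta_k$ and $f(x_k)-f_*\le C\Delta_k$ for all $k$.*

*Proof.* Choose $r>0$ so that $f$ is analytic near the closed $r$-neighborhood of $L$. Let $M$ be a bound for $\|\nabla^2f\|$ on that neighborhood and a Lipschitz constant for $\nabla f$ on $L$. Put $\kappa_k=\|\nabla f(x_k)\|/\Delta_k$, and choose $Q>0$ with

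$$Q\ge\frac{\mu D}{r}\max_L\|\nabla f\|,\qquad Q\ge\frac{M\mu^2D^2}{2\eta}.$$

If $\kappa_k\ge Q$, then $\mu D\Delta_k\le r$, and Taylor's theorem verifies the hypothesis of Lemma 4.1 with $g=\nabla f(x_k)$. So $|\lambda_k|=\mu$ in this case. In every case $|\lambda_k|\ge\theta$. Using (1), we obtain

$$\kappa_{k+1}\le\frac{\kappa_k}{|\lambda_k|}+MD\le\max\Big\{\frac Q\theta,\frac{\kappa_k}{\mu}\Big\}+MD .$$

Since $\mu>1$, the sequence $\{\kappa_k\}$ is bounded. This is the first assertion.

Cover the compact set $\{x\in L:f(x)=f_*\}$ by finitely many open neighborhoods of its points on which (A4) holds. Their union contains $x_k$ for all large $k$. For these $k$ the second assertion follows from the first. Enlarging $C$ accounts for the finitely many others. □

## 6. Proof of convergence.

*Proof of Theorem 5.1.* Take $N,c,q$ from Proposition 5.4. Define $k_0=0$ and $k_{i+1}=k_i+l$, where $l$ satisfies (7) at $k=k_i$. Then

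$$k_{i+1}\le N(i+1),\qquad \Delta_k\le\mu^N\Delta_{k_i}\quad(k_i\le k\le k_{i+1}).\tag{8}$$

Set $b=c/(2\mu^{Nq})$ and

$$\Phi_i=f(x_{k_i})-f_*+b\Delta_{k_i}^q>0 .$$

Under the first alternative in (7), $\Phi_i-\Phi_{i+1}\ge b(1-2^{-q})\Delta_{k_i}^q$. Under the second, $\Phi_i-\Phi_{i+1}\ge(c-b\mu^{Nq})\Delta_{k_i}^q$. In either case

$$\Phi_i-\Phi_{i+1}\ge\tfrac b2\Delta_{k_i}^q .\tag{9}$$

Proposition 5.5 and $\Delta_k\le H$ give $\Phi_i\le C_1\Delta_{k_i}$ for some $C_1$. Hence $\Phi_i-\Phi_{i+1}\ge c_1\Phi_i^q$ for some $c_1>0$. By convexity of $t\mapsto t^{1-q}$,

$$\Phi_{i+1}^{1-q}\ge\Phi_i^{1-q}+(q-1)c_1 .$$

Thus $\Phi_i=O(i^{-1/(q-1)})$. Since $b\Delta_{k_i}^q\le\Phi_i$, relation (8) gives

$$\Delta_k=O(k^{-\beta}),\qquad \beta=\frac1{q(q-1)} .$$

Proposition 5.5 supplies the other two bounds, so every limit point is stationary. Finally, $x_{k+1}-x_k\to0$ by (1), and a bounded sequence with this property has a connected set of limit points. □

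*Proof of Corollary 5.2.* The first assertion follows from connectedness.

Let $\nabla^2f(x_*)$ be positive definite. Then $x_*$ is an isolated stationary point, so $x_k\to x_*$. Near $x_*$, the difference $f(x)-f_*$ lies between two positive multiples of $\|x-x_*\|^2$, and $\|x-x_*\|$ is at most a multiple of $\|\nabla f(x)\|$. By monotonicity and Proposition 5.5, there are $C_2$ and $\bar k$ such that

$$\|x_{k+l}-x_*\|\le C_2\Delta_k\qquad(k\ge\bar k,\ l\ge0).\tag{10}$$

By (3), every tail of the run that starts at or after $\bar k$ has all its positions bounded by $2C_2$.

Suppose that, for each $N$, one of these tails has $|\sigma_l|>\frac12$ for all $l\le N$. A limit point of such tails, as $N\to\infty$, is a word of $W$ with bounded positions and with $|\sigma_l|\ge\frac12$ for all $l$. This contradicts Lemma 4.3.

There is therefore an $N$ such that, from any $k\ge\bar k$, the step length is halved within $N$ iterations. In the meantime it grows by a factor of at most $\mu^N$. So $\Delta_k=O(2^{-k/N})$, and (10) completes the proof. □

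## 7. The nonsmooth case.

Lemma 4.3 makes no use of smoothness. It gives the following counterpart of Theorem 7.1 of [15], in which the factors are arbitrary and the subsequence has density one.

THEOREM 7.1. *Let $L$ be compact and $f$ tame, and let $\mu>1$ and $\theta\in(0,1)$ be any real numbers. Then there is a set $J\subset\mathbb N$ of density one such that*

$$\lim_{k\in J}\Delta_k=0\qquad\text{and}\qquad\lim_{k\in J}\operatorname{dist}(x_k,X_*)=0 .$$

*If $f$ is also continuously differentiable near $L$, then $\lim_{k\in J}\nabla f(x_k)=0$.*

*Proof.* Apply Lemma 4.3 to the word of the run itself. There are integers $N_1<N_2<\cdots$ such that, for $N\ge N_r$, at most $N/r$ indices $k<N$ have $\Delta_k\ge1/r$. Let

$$J=\bigcup_{r\ge1}\{k:\ N_r\le k<N_{r+1},\ \Delta_k<1/r\}.$$

For $N_r\le N<N_{r+1}$, at most $N_1+N/r$ indices below $N$ lie outside $J$. So $J$ has density one, and $\Delta_k\to0$ along $J$.

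By compactness, it remains to show that no limit point $\bar x$ of $\{x_k\}_{k\in J}$ is regular. Suppose that $\bar x$ is regular, and let $g=\nabla f(\bar x)$. Monotonicity and continuity at $\bar x$ give $f(x_k)\ge f(\bar x)$ for all $k$.

Choose $\rho>0$ so that $f$ is continuously differentiable, with $\|\nabla f-g\|\le\eta\|g\|/(\mu D)$, on the closed ball of radius $(1+\mu D)\rho$ about $\bar x$. Lemma 4.1 then applies whenever $\|x_k-\bar x\|\le\rho$ and $\Delta_k\le\rho$. Let

$$\rho'=\min\Big\{\rho,\ \frac{(\mu-1)\rho}{2\mu D}\Big\}.$$

Take any $k$ with $\|x_k-\bar x\|\le\rho/2$ and $\Delta_k\le\rho'$. Let $m\ge0$ be the largest integer with $\mu^m\Delta_k\le\rho'$. By induction, iterations $k,\dots,k+m$ are all expansions: if the first $i\le m$ of them are, then $\Delta_{k+i}\le\rho'$ and

$$\|x_{k+i}-x_k\|\le D\sum_{l=1}^i\mu^l\Delta_k\le\frac{\mu D\rho'}{\mu-1}\le\frac\rho2,$$

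so Lemma 4.1 applies to the next one. The last of these iterations lowers $f$ by at least $\eta\|g\|\rho'/\mu$. Therefore

$$f(x_k)\ge f(\bar x)+\eta\|g\|\rho'/\mu .$$

This is impossible along a subsequence of $J$ on which $x_k\to\bar x$. □

## 8. Two examples.

In both examples $n=3$, points are written $x=(\xi,y,z)$, and

$$u_0=(0,0,0),\quad u_1=(1,0,0),\quad u_2=(1,1,0),\quad u_3=(0,0,1).$$

The first shows that Theorem 7.1 needs its exceptional set, and that Theorem 5.1 fails for tame $C^\infty$ functions, even with the usual factors.

PROPOSITION 8.1. *For $\mu=2$ and $\theta=\frac12$ there are a tame $C^\infty$ function and an initial simplex, with $L$ compact, such that $\Delta_k\not\to0$ and $\{x_k\}$ has a nonstationary limit point.*

*Proof.* Choose $C^\infty$ functions $\omega,\chi$ on $\mathbb R$ and $\psi$ on $\mathbb R^3$ as follows.

* $\omega\ge\frac35$, with $\omega(t)=-t$ for $t\le-2$, $\omega(0)=1$, $\omega(\frac53)=\frac35$, and $\omega(t)=1$ for $t\ge2$.
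* $0\le\chi\le1$, with $\chi(t)=0$ for $t\le-2$ and $\chi(t)=1$ for $t\ge0$.
* $\psi$ is even, $\psi(0)=1$, and $\psi(x)=0$ for $\|x\|\ge\frac1{10}$.

The standard cutoffs made from $e^{-1/t}$ give definable choices. Let $\varphi(\xi)=\frac1{100}\tanh\xi$ and $t_\pm=(1\mp\xi)/|y|$. Define

$$g(\xi,y)=|y|\,\omega(t_+)\omega(t_-)-y\,\varphi(\xi)\chi(t_+)\chi(t_-)\quad(y\ne0),\qquad g(\xi,0)=\max\{|\xi|-1,0\}.$$

Then $g(-\xi,-y)=g(\xi,y)$, and:

1. $g\ge0.35|y|$ everywhere;
2. $g=|\xi|-1$ if $|\xi|\ge1+2|y|$;
3. $g=|y|-y\varphi(\xi)$ if $|\xi|\le1-2|y|$, or if $|\xi|=1$ and $|y|\le1$.

Let $I=[-1,1]\times\{0\}$. By properties 1 and 2, $g\ge\frac19\operatorname{dist}(\cdot,I)$. Off $I$ the function $g$ is smooth, and near $I$ each of its derivatives is bounded by a multiple of a negative power of that distance. Hence $e^{-1/g}$, extended by zero on $I$, is $C^\infty$. Set

$$f(x)=e^{-1/g(\xi,y)}+4z^2+z\psi(x).$$

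This function is smooth and definable, its level sets below height $1$ are compact, and $\nabla f(0)=(0,0,1)$.

Every state that occurs below satisfies

$$z=0,\quad j\ne3,\quad 1-|\xi|\le2|h|,\quad |h|\ge\tfrac53|y|>0,\quad g(\xi,y)\le1.01|y| .$$

In such a state $\psi$ vanishes at each trial point of index $3$. Indeed, if $|h|\ge\frac15$ the third coordinate of the trial point has modulus at least $\frac1{10}$, and otherwise its first coordinate has modulus at least $1-4|h|>\frac15$. The value there is thus at least $h^2>g(\xi,y)^2\ge f(x)$. So only trial points in the plane $z=0$ matter, and they are ranked by $g$. Call such a point *remote* if its ordinate has modulus at least $4|y|$. By property 1, a remote point is worse than $x$.

Let $5s=2^{1-2m}$ with $m\ge1$. We claim that the algorithm passes from the state $((1,s,0),-1,0)$ to the state $((-1,-s/4,0),1,0)$. We omit third coordinates.

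*Stage 1.* Let $x=(1,s)$, $j=0$, and $h=-\delta$, where $\delta\in\{1,\frac12,\dots,5s\}$. The rotated point $(1+\delta,s)$ has $g=\delta\ge5s$, and the rotated point $(1+\delta,s+\delta)$ is remote. So the simplex contracts. The contracted point $(1-\delta/2,s)$ is worse than $x$ by property 3. The contracted point $(1-\delta/2,s-\delta/2)$ is remote if $\delta\ge10s$. If $\delta=5s$, it has $t_+=\frac53$ and $t_-\ge2$, so its value of $g$ lies in $[0.9s,\,0.915s]$. Since $g(1,s)\ge0.99s$, it then becomes the best vertex.

*Stage 2.* Now $x=(1-5s/2,-3s/2)$, $h=-5s/2$, and $j=2$. Both rotated points have ordinate $-4s$, so $g\ge1.4s$ there and the simplex contracts. The contracted points are $(1-5s/4,-s/4)$ and $(1-5s/2,-s/4)$. By property 3 the second, which has index $1$, becomes the best vertex, and $h=-5s/4$.

*Stage 3.* Suppose that $x=(1-2\delta,-s/4)$, $|h|=\delta$, $j\in\{0,1\}$, and the vertex of index $1-j$ is $(1-\delta,-s/4)$. This holds initially with $\delta=5s/4=2^{-2m-1}$. For $\delta\le\frac12$, the rotated and expanded points of index $2$ are remote. Those of index $1-j$ have abscissas $1-3\delta$ and $1-4\delta$. By property 3 the expansion is accepted, and the same description holds with $\delta$ doubled. After $2m+1$ expansions we have $x=(-1,-s/4)$, $h=1$, and $j=0$. This proves the claim.

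Start from $((1,\frac1{10},0),-1,0)$. The other vertices are $(0,\frac1{10},0)$, $(0,-\frac9{10},0)$, and $(1,\frac1{10},-1)$, and all are worse than $x_0$. By the symmetry $(x,h)\mapsto(-x,-h)$, the three stages repeat forever, with $s$ divided by $4$ each time. Each cycle visits $(0,\pm s/4,0)$ with $\Delta_k=\frac12$. So the origin is a limit point. □

The second example shows that the factors cannot be arbitrary once tameness is dropped. It also shows that rationality alone, as assumed in Theorem 5.1 of [15], is not enough, so that theorem should be read with the stronger condition on the factors imposed in [16]. The grid of [15, Proposition 5.5] is unavailable here because the numbers $3^a2^{-b}$ are dense in $(0,\infty)$.

PROPOSITION 8.2. *For $\mu=3$ and $\theta=\frac12$ there are a $C^\infty$ function with compact level sets and an initial simplex such that $\nabla f=(0,0,1)$ at every limit point of $\{x_k\}$.*

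*Proof.* We prescribe a run and then construct a function that produces it.

*Step 1. Blocks.* A *batch* is the set of initial vertices, or the set of points evaluated for one of the numbers $F_k(\lambda)$. A *record* is $x_0$, or a point that we designate to be better than all others in its own and earlier batches. From a state $(x,h,j)$, with $v=u_i-u_j$ and $i\ne j$, we use three blocks of iterations.

* $\mathsf A$: a contraction with no record. The new state is $(x,h/2,j)$.
* $\mathsf B_i$: a contraction with record $x+hv/2$. The new state is $(x+hv/2,\,h/2,\,i)$.
* $\mathsf E_i$: the block $\mathsf A$, followed by an expansion with records $x-hv/2$ and $x-3hv/2$. The new state is $(x-3hv/2,\,-3h/2,\,i)$.

Start from $((0,\frac18,0),1,0)$. After $b$ blocks, $h$ is an odd multiple of $2^{-b}$, and all points evaluated so far lie in $x_0+2^{-b}\mathbb Z^3$. So does the first batch of the next block. The other points of that block have the form $x+\frac c2h(u_i-u_j)$ with $c\in\{1,-1,-3\}$ and $i\neq j$. They are distinct and lie outside $x_0+2^{-b}\mathbb Z^3$. Thus, for any sequence of blocks, each record differs from all other points of its own and earlier batches. All evaluated points have dyadic rational coordinates.

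*Step 2. Steering.* For $j\in\{0,1\}$ and $i=1-j$, call the direction of $-h(u_i-u_j)$ the *heading*. It is parallel to the $\xi$-axis. The blocks $\mathsf A$ and $\mathsf E_i$ preserve the heading, $\mathsf B_i$ reverses it, and any displacement is along the new heading.

*Steering* is the following rule. If $|h|<1$, apply $\mathsf E_i$. If $1\le|h|<\frac32$, apply $\mathsf A$ or $\mathsf B_i$ so that the new heading points toward $\xi=0$ (use either if $\xi=0$).

Steering leaves $y$ and $z$ fixed. Between successive states with $|h|\ge1$ it uses one halving and one or two blocks $\mathsf E_i$. These move $\xi$ toward zero, and possibly past it, by a distance between $1$ and $4$. Hence steering eventually brings $|\xi|$ to at most $4$ and keeps it there.

Steering also brings $h$ into the set $\{\frac12\le|h|<\frac32\}$ and keeps it there between blocks. This set contains one representative of each class of the circle group

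$$\mathbb R^\times/\langle-3\rangle\cong\mathbb R_{>0}/\langle9\rangle .$$

Each block multiplies the class of $h$ by $\frac12$. This is an irrational rotation, since $\log2/\log9$ is irrational. So steering brings $h$ arbitrarily near any number of modulus in $(1,\frac32)$, infinitely often.

*Step 3. The run.* The pair of blocks $\mathsf B_2,\mathsf B_0$ changes the ordinate from $y$ to $y+h/4$, by way of a record with ordinate $y+h/2$. We use it to produce ordinates $y_m$ with

$$\big|y_m-(-1)^m/7\big|\le2^{-m}/56.\tag{11}$$

This holds for $y_0=\frac18$. Given $y_m$, the number $h^*=4\big((-1)^{m+1}/7-y_m\big)$ has modulus in $[\frac{15}{14},\frac{17}{14}]$. Steer until $|\xi|\le4$, $1<|h|<\frac32$, and $h$ is so near $h^*$ that $y_{m+1}=y_m+h/4$ satisfies (11). Then apply $\mathsf B_2,\mathsf B_0$ and resume steering. At most four blocks restore $|h|\ge1$.

The resulting run is bounded, its records lie in the plane $z=0$, and $|h|\ge\frac14$ at the start of every block. Let $r_0,r_1,\dots$ be the records in order, and let $K$ be their set of limit points. For each $m$ the construction produces finitely many records, with ordinates $y_m$, $2y_{m+1}-y_m$, or $y_{m+1}$. So every point of $K$ has ordinate $\pm\frac17$ or $\pm\frac37$. These numbers are not dyadic, and hence no evaluated point lies in $K$.

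*Step 4. The function.* The set $Z=K\cup\{r_0,r_1,\dots\}$ is compact, and each $r_i$ is isolated in it. Take a $C^\infty$ function $f_0\ge0$ that tends to infinity at infinity and vanishes exactly on $Z$. Take smooth bump functions $\psi_i\ge0$ with $\psi_i(r_i)=1$ whose supports meet $Z$ only at $r_i$.

Choose $\epsilon_0>\epsilon_1>\dots>0$ so small that $\sum\epsilon_i\psi_i$ converges uniformly with all its derivatives. Require also that $\epsilon_i<f_0(p)$ at the finitely many points $p\notin Z$ evaluated no later than the batch of $r_{i+1}$. Put $f_1=f_0+\sum\epsilon_i\psi_i$, so that $f_1(r_i)=\epsilon_i$.

Consider a point $p$ of some batch that is not the record of that batch. Let $r_i$ be the last record of the earlier batches, or $r_0$ for the initial batch. Either $p\notin Z$, or $p$ is one of $r_0,\dots,r_i$ by Steps 1 and 3. In both cases $f_1(p)\ge f_1(r_i)$. Hence the algorithm, applied to $f_1$, performs the prescribed run. Moreover $\nabla f_1=0$ on $K$, because $f_1\ge0$ and $f_1$ vanishes there.

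Finally, every evaluated point has $z=0$ or $|z|\ge\frac18$. Let $f=f_1+z\psi(z)$, where $\psi$ is now a smooth function supported in $(-\frac18,\frac18)$ with $\psi(0)=1$. This changes no evaluated value, so the run is unchanged. The level sets of $f$ are compact. All limit points of $\{x_k\}$ lie in $K$, where $\nabla f=(0,0,1)$. □

## 9. Conclusions.

The analysis has two parts. Tameness prevents a recurrent sequence of moves from being a sequence of strict decreases, and this does the work of the grid. Analyticity prevents a small simplex from growing large again at almost no cost in function value, which is what happens in Proposition 8.1.

Lemma 4.3, Proposition 5.4, and inequality (9) use little of the algorithm. They need only a finite alphabet of displacements and nonzero factors, strict decrease at each move, and a shorter step after each failure. In (8), $\mu$ is then replaced by a bound $\ge1$ on the moduli of the factors. Consequently any direct search with these properties satisfies $\sum_k\Delta_k^q<\infty$, for some $q$, on a function analytic near a compact initial level set. This includes coordinate search and search along any fixed finite set of directions, with arbitrary real factors.

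Two questions are left open. The constants in Theorem 5.1 and Corollary 5.2 come from compactness arguments, and we have no explicit bounds for them. We have also not determined whether, for analytic $f$, the iterates converge to a single point when the stationary points are not isolated.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[3] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[4] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[5] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

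[6] L. Cao, W. Hu, and J. Wang, *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization*, arXiv:2508.16561, 2025.

[7] M. Dodangeh and L. N. Vicente, *Worst case complexity of direct search under convexity*, Math. Program., 155 (2016), pp. 307–332.

[8] E. D. Dolan, R. M. Lewis, and V. Torczon, *On the local convergence of pattern search*, SIAM J. Optim., 14 (2003), pp. 567–583.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[10] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[11] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[12] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

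[13] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS, Bures-sur-Yvette, 1965.

[14] D. Marker and C. I. Steinhorn, *Definable types in o-minimal theories*, J. Symbolic Logic, 59 (1994), pp. 185–198.

[15] V. Torczon, *On the convergence of the multidirectional search algorithm*, SIAM J. Optim., 1 (1991), pp. 123–145.

[16] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.

[17] P. Tseng, *Fortified-descent simplicial search method: A general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.

[18] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim., 1 (2013), pp. 143–153.
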